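# LONG RUNS OF THE RANDOM AND CYCLIC PIVOT RULES IN THE POTENTIAL PROBLEM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We construct potential problems in $n$ variables on which the simplex method, started at a suitable vertex and choosing its improving edge uniformly at random, makes $2^{\Omega(\sqrt n)}$ nondegenerate pivots with high probability. For Cunningham's cyclic rule, with a suitable start and order, we obtain $2^{\Omega(n)}$ pivots. The same bounds hold for the primal network simplex method, with $n$ the number of arcs.

## 1. INTRODUCTION.

**A)** Our subject is the potential problem:

$$\text{maximize } L(t)=\sum_{i=1}^n c_it_i \quad\text{under the restraints}\quad t_j-t_i\le q_{ij},\quad t_0=0 .$$

A vertex of its polyhedron is *regular* when the pairs $(i,j)$ with $t_j-t_i=q_{ij}$ form a spanning tree. Deleting one of these pairs cuts the tree into two blocks. A *pivot* displaces one block until another restraint becomes tight. We call the deleted pair *eligible* when this displacement increases $L$.

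The algorithm of [1] repeats such pivots on the set $M$ of minimax points. For the problems built below, it is the dual simplex method for a transportation problem. It leaves open which eligible pair is to be taken, and it trusts chance to keep a run from circling. It is therefore natural to ask how long a run lasts when that choice is also left to chance, or when the pairs are simply examined in turn.

**B)** We consider three rules.

(R) *Random*, usually called Random-Edge. Take an eligible pair uniformly at random.

(C) *Cyclic*, Cunningham's rule [4]. Scan the pairs in a fixed cyclic order, resuming after the last one deleted, and take the first eligible one.

(Q) *Queue*. Take a pair that has been eligible, without interruption, for the longest time. Ties are decided arbitrarily.

In the following statements $\gamma>0$ is an absolute constant and $n$ is any sufficiently large integer.

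**THEOREM 1.** *There are a potential problem in $n$ variables, with integer data of $O(\sqrt n)$ bits, and a starting vertex in $M$, with the following property. With probability at least $1-2^{-\gamma\sqrt n}$, rule (R) makes at least $2^{\gamma\sqrt n}$ pivots through distinct regular vertices.*

**THEOREM 2.** *There are a potential problem in $n$ variables, with integer data of $O(n)$ bits, a starting vertex in $M$, and a cyclic order of the pairs, for which rules (C) and (Q) each make at least $2^{\gamma n}$ pivots through distinct regular vertices.*

**THEOREM 3.** *Both statements also hold for the primal network simplex method, the rules now selecting the entering arc. The instances are capacitated minimum cost flow problems with at most $n$ arcs, parallel arcs being allowed, and the start is a suitable feasible basis.*

A potential polyhedron has at most $\binom{2n}{n}<4^n$ vertices (see [9]). Thus Theorem 2 is best possible apart from the value of $\gamma$.

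**C)** Zadeh [13] found networks on which several classical deterministic methods take exponentially many steps. Polynomial rules exist for both the dual and the primal network simplex method [12, 11], but they rely on scaling and are more elaborate than those above.

For (R), Friedmann, Hansen and Zwick [6] proved a bound $2^{\Omega(n^{1/4})}$ on linear programs arising from Markov decision processes. Their programs are not network problems. The bounds $2^{\Omega(n^{1/3})}$ of Matoušek and Szabó [10] and $2^{\Omega(\sqrt{n\log n})}$ of Hansen and Zwick [8] concern abstract orientations of cubes, which are not known to come from linear programs. Network examples are known for two other randomized rules, Random-Facet and Random-Bland [7].

Rule (C) was introduced for the network simplex method. Its exponential lower bound, due to Avis and Friedmann [2], again uses Markov decision processes.

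As far as we know, our theorems are the first superpolynomial bounds for (R) and (C) with a totally unimodular matrix. Our potential problems need fewer than $2n$ restraints, so Theorem 1 also improves the exponent $1/4$ of [6] to $1/2$ for linear programming in general.

**D)** The idea is as follows. A network of Zadeh's type has a long increasing path, but it offers shortcuts at almost every step. We couple five copies of it, slightly out of phase, so that they must advance in turn. The shortcuts of a copy are eligible only during its own turn.

Each pivot is then subdivided into many small ones. Partial progress along a shortcut is undone while the other four copies take their turns. During that same time, the correct next step receives a head start.

The basic network is a nondegenerate variant of the one in [13], in the recursive form used by Disser and Skutella [5]. The use of delays which are repeatedly reset goes back to [10] and [6]. What we add is the coupling of the copies and the head start.

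## 2. THE NETWORKS $G_k$ AND THEIR TREES.

**A)** An arc $e=(i,j)$ will have a cost $g_e$ and flow bounds $[l_e,u_e]$. For a potential $t$ we write
$$r_e(t)=t_j-t_i-g_e .$$

Put $N_k=2^{k+1}-1$. The network $G_0$ is a single arc from its source to its sink, with cost $0$ and bounds $[-2,2]$.

Let $s',z'$ be the source and sink of $G_{k-1}$, and let $N'=N_{k-1}$. We obtain $G_k$ by adding a new source $s$, a new sink $z$, and four arcs:

| arc | cost | bounds |
|---|---|---|
| $a=(s,s')$ | $0$ | $[-4,\,N']$ |
| $a'=(z',z)$ | $0$ | $[-4,\,N'+1]$ |
| $b=(s,z')$ | $N'$ | $[0,\,N'+4]$ |
| $b'=(s',z)$ | $N'$ | $[0,\,N'+4]$ |

Thus $G_k$ has $2k+2$ nodes and $4k+1$ arcs. Writing $N=N_k$, every arc satisfies
$$l_e\le 0<u_e,\qquad 4\le u_e-l_e\le N+3 .$$

**LEMMA 1.** *On $G_k$ there are integer flows $x^0,\dots,x^N$ within the bounds, $x^h$ having value $h$ from $s$ to $z$, and integer potentials $\pi^0,\dots,\pi^{N-1}$ with $\pi^h_z-\pi^h_s=h$, such that:*

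*i) The arcs with $r_e(\pi^h)=0$ form a spanning tree $T_h$, and always $|r_e(\pi^h)|\le N$. If $r_e(\pi^h)>0$, then $x^h_e=x^{h+1}_e=u_e$. If $r_e(\pi^h)<0$, then $x^h_e=x^{h+1}_e=l_e$.*

*ii) Let $F_h=\{e: l_e<x^h_e<u_e\}$. Then $F_0=T_0$ and $F_N=T_{N-1}$. For $0<h<N$ we have $F_h=T_{h-1}\cap T_h$, and this is a spanning forest with two components, which separate $s$ from $z$.*

*Proof.* For $k=0$, take the flows $0,1$ and the potential $0$. For $k>0$ we have $N=2N'+1$, and we mark the objects of $G_{k-1}$ with a prime. The flows are:

| $h$ | on $G_{k-1}$ | on $(a,a',b,b')$ |
|---|---|---|
| $0\le h\le N'$ | $x'^{\,h}$ | $(h,\ h,\ 0,\ 0)$ |
| $N'+1+m$, with $0\le m\le N'$ | $x'^{\,N'-m}$ | $(N',\ N'+1,\ m+1,\ m)$ |

The potentials are given by the next table. In each row, the two zeros determine the values at $s$ and $z$.

| $h$ | on $G_{k-1}$ | $(r_a,r_{a'},r_b,r_{b'})$ |
|---|---|---|
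| $0\le h<N'$ | $\pi'^{\,h}$ | $(0,\ 0,\ h-N',\ h-N')$ |
| $N'$ | $\pi'^{\,N'-1}$ | $(1,\ 0,\ 0,\ -1)$ |
| $N'+1+m$, with $0\le m<N'$ | $\pi'^{\,N'-1-m}$ | $(m+1,\ m+1,\ 0,\ 0)$ |

Conservation of flow, the equality $\pi^h_z-\pi^h_s=h$, and i) are read from the tables and the inductive hypothesis. Moreover,
$$F_h=\begin{cases}
F'_h\cup\{a,a'\}, & h<N',\\
T'_{N'-1}\cup\{a'\}, & h=N',\\
T'_{N'-1}\cup\{b\}, & h=N'+1,\\
F'_{N'-m}\cup\{b,b'\}, & h=N'+1+m,\ m\ge1 .
\end{cases}$$
Comparison with the second table gives ii). ∎

**B)** Normalize $\pi^h_s=0$. For $0<h<N$ write
$$T_{h-1}=F_h\cup\{e_h\},\qquad T_h=F_h\cup\{f_h\}.$$
Let $P_h$ be the path from $s$ to $z$ in $T_h$, and let $\chi_h$ be the characteristic function of the component of $z$ in $F_h$. By Lemma 1,
$$x^{h+1}-x^h\ \text{ is the unit flow along }P_h,\qquad \pi^h-\pi^{h-1}=\chi_h. \tag{1}$$

The arcs $f_h$ and $e_{h+1}$, when defined, lie on $P_h$. They are distinct, because one unit of flow cannot take an arc from one bound to the other. All remaining arcs of $T_h$ belong to both $F_h$ and $F_{h+1}$.

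For real $y$, we define $x^y$ and $\pi^y$ by linear interpolation between consecutive integers.

## 3. THE POTENTIAL PROBLEM AND ITS STAGES.

**A)** Fix $k\ge1$ and a positive multiple $K$ of $4$. Set
$$V=10N,\qquad \delta=\frac1{500K(4k+1)} .$$
Take five copies of $G_k$, numbered $\mu=0,\dots,4$. In copy $\mu$, add $\mu/5$ to the costs of the two arcs entering $z$. Identify the five sources, and identify the five sinks. The resulting network has $10k+2$ nodes, which we call *main points*. Its source is the point $0$ of our problem.

For each arc $e$, subdivide $[l_e,u_e]$ by numbers $l_e=\beta_0<\beta_1<\dots<\beta_{4K-1}=u_e$, where
$$\beta_p=l_e+\frac{p+\frac12}{K}\quad(1\le p<2K),\qquad
\beta_p=u_e-\frac{4K-p-\frac12}{K}\quad(2K\le p\le4K-2).$$
An integer $x$ with $l_e<x<u_e$ then lies in the open interval $(\beta_{p-1},\beta_p)$, where
$$p=K\ \text{ if }x=l_e+1,\qquad p=3K\ \text{ if }x=u_e-1,\qquad p=2K\ \text{ otherwise.} \tag{2}$$

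For $e=(i,j)$ and $1\le p\le 4K-1$, introduce an auxiliary point $w=(e,p)$, with
$$t_w-t_i\le g_e+p\delta,\qquad t_w-t_j\le0,\qquad c_w=\beta_p-\beta_{p-1}.$$
Introduce one more auxiliary point $w^*$, with $t_{w^*}-t_0\le N$ and $t_{w^*}-t_z\le0$. The form to be maximized is
$$L(t)=Vt_{w^*}+\sum_{e=(i,j)}\Big(-l_e(t_j-t_i)+\sum_{p}c_{(e,p)}\,(t_{(e,p)}-t_j)\Big).$$
This is the usual passage from a capacitated network to a transportation problem (see [3]). Since $l_e\le0\le u_e$, the form $L$ is bounded above.

The coefficient of a main point $v\ne0$ is $\sum_{e\text{ leaving }v}l_e-\sum_{e\text{ entering }v}u_e$, which is negative. The auxiliary points have positive coefficients. Every restraint goes from a main point to an auxiliary point, so the bounds are already the strictest ones. Consequently, every regular vertex lies in $M$, and its tree is one of those used in [1].

The remaining $q_{ij}$ are $+\infty$. A sufficiently large finite value would change none of the vertices or edges considered below.

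There are $O(kK)$ variables. After multiplying the bounds by $1/\delta$ and $L$ by $2K$, the data are integers of $O(k+\log K)$ bits.

**B)** At a vertex, each auxiliary point equals the smaller of its two upper bounds. Both restraints of $(e,p)$ are tight exactly when $r_e(t)=p\delta$. We then say that $e$ is *held*, in *position* $p$.

Consider a vertex with $t_z<N$ at which the held arcs form a spanning tree of the main points, and every other arc has $r_e<\delta$ or $r_e>(4K-1)\delta$. This vertex is regular.

Give a non-held arc the flow $x_e=l_e$ in the first case and $x_e=u_e$ in the second. Complete $x$ on the held arcs, disregarding their bounds, to the unique flow of value $V$ from $0$ to $z$.

If an auxiliary point has only one tight restraint, deleting it lowers that point alone. Such a pair is not eligible.

If $e$ is held in position $p$, deleting one of the two pairs at $(e,p)$ increases $r_e$, and deleting the other decreases it. Any displacement $d$ of the main points with $d_0=0$ satisfies
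$$\sum_{(i,j)}x_{(i,j)}(d_j-d_i)=Vd_z .$$
It follows that the rates of change of $L$ along these two edges are
$$x_e-\beta_p\quad(r_e\text{ increasing}),\qquad \beta_{p-1}-x_e\quad(r_e\text{ decreasing}). \tag{3}$$
At most one of them is positive. We may therefore speak of an eligible *arc*, and of a pivot on that arc.

**C)** The *stages* are the pairs $(h,\nu)$ with $1\le h\le N-2$ and $0\le\nu\le4$, in lexicographic order, followed by a terminal stage $(N-1,0)$. In stage $(h,\nu)$, copy $\nu$ is *active* and the others are *passive*. To copy $\mu$ we attach the number
$$y=h+\frac{\nu-\mu}{5}.$$

The held arcs of the stage are those of $T_h$ in the active copy, and those of $F_{\lceil y\rceil}$ in each passive copy. Together they form a spanning tree of the main points. A *state* assigns a position to each of them, and so determines a potential.

A state is *prepared* if the following holds in the active copy. The arcs of $F_h$ have the positions (2) given by $x^h$. The arc $f_h$ has position $1$ or $4K-1$, according as $x^h$ is at its lower or its upper bound there.

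**PROPOSITION 1.** *Every state is a regular vertex. Each non-terminal stage has the following properties.*

*a) Only held arcs can be eligible. Each is of one of two kinds, depending only on the stage.*

- *A **driven** arc is always eligible. A pivot on it moves its position one unit towards a fixed **exit**.*
- *Any other held arc has a **rest position**, at distance less than $3K$ from each of its possible positions. It is eligible exactly when it is not at rest, and a pivot on it moves it one unit towards rest.*

*A pivot which does not reach an exit changes no other position.*

*b) Only arcs of the active copy are driven. While a copy remains passive, its held arcs and their rest positions do not change.*

*c) One driven arc is called the **leader**. In a prepared state it is $K$ units from its exit, and every other driven arc is at least $2K$ units from its own.*

*d) The pivot in which the leader reaches its exit produces a state of the next stage, the other held arcs keeping their positions. This state is prepared if the held arcs of the newly active copy were at rest.*

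*Proof.* Define the *nominal* potential of the stage by $t_z=h+\nu/5$, and by $\pi^y$ on the other nodes of each copy. In view of the modified costs, the nominal value of $r_e$ is $r_e(\pi^y)$, computed in $G_k$. It vanishes on the held arcs.

On a non-held arc of the active copy, the nominal value is a nonzero integer. On a non-held arc of a passive copy, it interpolates between two integers. By Lemma 1, these are not both zero and are not of opposite signs. Hence
$$|r_e(\pi^y)|\ge\tfrac15\quad\text{on every non-held arc.} \tag{4}$$

In a state, each held arc departs from its nominal value by less than $4K\delta$. Summing along the tree, each quantity $r_e(t)-p\delta$ differs from the nominal $r_e$ by at most
$$4K\delta(10k+2)\le\tfrac1{50}. \tag{5}$$
So every state is a vertex of the type described in B). Also, changing one position by one unit, within $1,\dots,4K-1$, is a single pivot, since no other restraint becomes tight on the way.

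We now compute the flow of B). In a passive copy it agrees with $x^{\lceil y\rceil}$ outside $F_{\lceil y\rceil}$. Each component of this forest contains just one of $0,z$, so conservation forces agreement on the forest too. By (2) and (3), each held arc of the copy has a rest position, namely $K$, $2K$ or $3K$. The number $\lceil y\rceil$ is constant while the copy remains passive. This gives b).

The active copy carries a total flow $W\ge V-4N=6N$. Its flow is $x^h$ plus $W-h$ units along $P_h$. The held arcs off $P_h$ lie in $F_h$ and have rest positions as before.

Since $W-h\ge5N>u_e-l_e$, the flow exceeds $u_e$ on the forward arcs of $P_h$, and is below $l_e$ on its backward arcs. By (3), these arcs are driven. The exit is $4K$ for a forward arc and $0$ for a backward arc. This gives a).

The leader is $e_{h+1}$. By (1), its flow in $x^h$ is one unit from the bound towards which it is driven. By (2), it is $K$ units from its exit in a prepared state. The arc $f_h$ is $4K-1$ units from its exit. Every other arc of $P_h$ lies in $F_{h+1}$, so its flow in $x^h$ is at least two units from the relevant bound. By (2), it is at least $2K$ units from its exit. This gives c).

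Finally, the last pivot on the leader raises the component of $z$ in each of the five forests. A rise of $1/5$ takes the nominal potential to that of the next stage. Exactly one new arc has nominal value zero there: the arc $f_h$ of copy $\nu+1$, or the arc $f_{h+1}$ of copy $0$ when $\nu=4$.

By (4), applied to the next stage, any other arc whose $r_e$ is approaching zero starts at nominal distance at least $2/5$. The restraint $t_{w^*}\le N$ is farther away still. By (5), the new arc is therefore the first to become held. It arrives at position $1$ if it comes from below, and at $4K-1$ if it comes from above. By Lemma 1 i), this is the position required in a prepared state. This gives d). ∎

## 4. THE THREE RULES.

**A)** We start in the prepared state of stage $(1,0)$ in which all held arcs of the passive copies are at rest. The counting in this section uses only properties a)–d).

Suppose that a stage begins in a prepared state. By a), some driven arc reaches its exit after finitely many pivots. We examine the run up to and including that pivot.

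Let $e$ be a held arc other than the leader. Count the pivots made on $e$ or on the leader while $e$ is eligible. We say that $e$ is *out of step* if one of the following occurs:

I) $e$ receives $2K$ of these pivots before the leader has received $K$;

II) the leader receives $K$ of them before $e$ has received $3K/4$.

**LEMMA 2.** *If no arc is out of step in any stage that begins prepared, the run passes through all the stages. It then makes at least $5(N-2)K\ge2^k$ pivots.*

*Proof.* Suppose that all stages so far, including the present one, have begun prepared. By c) and the exclusion of I), the leader is the first arc to reach its exit. It does so with exactly $K$ pivots.

By the exclusion of II), each held arc of a passive copy either is at rest when the stage ends, or has come at least $3K/4$ units nearer to rest. An arc at rest stays there as long as its copy is passive.

The copy that becomes active next has been passive either since the start, or for four complete stages. In the first case its held arcs have always been at rest. In the second they are at rest by b), because their initial distances were less than $3K$. By d), the next stage begins prepared. ∎

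All these pivots join regular vertices and strictly increase $L$, so the vertices are distinct.

**B)** *Proof of Theorem 1.* Fix a stage that begins prepared, the history preceding it, and a held arc $e$ other than the leader. While $e$ is eligible, it and the leader each have exactly one eligible pair. Under (R) they are therefore equally likely to be chosen, whatever the past.

The pivots counted in A) can thus be generated by independent tosses of a fair coin. We continue the tosses after the counting has stopped.

Event I) requires at least $2K$ of the first $3K$ tosses to favour $e$. Event II) requires at least $K$ of the first $7K/4$ to favour the leader. By Hoeffding's inequality, the number of heads in $m$ fair tosses is at least $m/2+d$ with probability at most $\exp(-2d^2/m)$. The two events therefore have probabilities at most $\exp(-K/6)$ and $\exp(-K/56)$.

There are fewer than $10\cdot2^k$ stages and $5(4k+1)$ arcs. Take $K=112k$. The hypothesis of Lemma 2 then fails with probability at most
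$$100(4k+1)\,2^k\exp(-2k),$$
which is at most $2^{-k}$ for $k\ge15$.

The problem has $O(k^2)$ variables, so for a given $n$ we may take $k$ proportional to $\sqrt n$. To have exactly $n$ variables, add points $w$ with $c_w=1$ and the single restraint $t_w-t_0\le0$. Their pairs are never eligible. ∎

**C)** *Proof of Theorem 2.* Take $K=12$, so that there are $O(k)$ variables. We claim that if two arcs are both eligible throughout a sequence of consecutive pivots of one stage, then the numbers of pivots they receive differ by at most $3$. Since $K-3=3K/4$ and $K+3<2K$, this excludes I) and II), and Lemma 2 applies.

Under (Q), a pivot on one of the two arcs replaces its eligible pair by a pair which was not eligible before. The other arc must then be served before the first is served again. The two arcs therefore alternate.

For (C), list first the pairs at the points $(e,p)$ with $p$ odd, and then those with $p$ even. The other pairs may be placed anywhere. The scan then consists of alternating odd and even half-scans. A pivot changes the parity of a position, so an arc receives at most one pivot in each half-scan.

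Suppose that an arc remains eligible during a complete half-scan. At its end, the position of the arc has the parity of the following half-scan. From then on, as long as the arc remains eligible, it receives one pivot in every complete half-scan.

Thus, if our sequence meets $m$ half-scans, each of the two arcs receives between $m-3$ and $m$ pivots. This proves the claim. We adjust the number of variables as in B). ∎

## 5. THE PRIMAL METHOD.

**A)** We now exchange the roles of flows and potentials. The numbers $K$, $V$ and $\delta$ are as before.

Connect five unmodified copies of $G_k$ in series, identifying the sink of each with the source of the next. Give each of the four junctions a demand of $1/5$, and give the last sink a supply of $4/5$. Add a return arc from the last sink to the first source, with cost $-V$ and bounds $[0,V]$. If the return arc carries $\lambda$, then copy $\mu$ carries $\lambda-\mu/5$.

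Put $\kappa_1=3/(2K)$, and $\kappa_p=1/K$ for $1<p<2K$. Replace each arc $e$ of each copy by the following *links*, placed in series.

- For each $1\le p<2K$ and each $\theta\in\{l_e-p\delta,\ u_e+p\delta\}$, take two parallel arcs. One has bounds $[-V,\theta]$ and cost $0$. The other has bounds $[0,V]$ and cost $\kappa_p$.
- Take one further arc, with bounds $[l_e-2K\delta,\ u_e+2K\delta]$ and cost $g_e-2+1/(2K)$.

There are $O(kK)$ arcs in all. After scaling, the data are again integers of $O(k+\log K)$ bits. Lower bounds can be made zero by translating the flows.

In all flows considered, the cheaper arc of each link is filled first. The marginal cost of the total flow through $e$ is then $g_e$ on $(l_e-\delta,\,u_e+\delta)$. On the $p$-th interval of length $\delta$ above this range it is $g_e+(p+\frac12)/K$. On the $p$-th such interval below, it is $g_e-(p+\frac12)/K$.

We now say that $e$ is *held in position* $p$, where $1\le p\le 2K$, if its flow is $u_e+p\delta$ or $l_e-p\delta$. Exactly one of its links then has no basic arc. A link that has a basic arc contains no eligible arc, since $\kappa_p>0$.

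Let $t$ be the potential of the basis. Put $\rho_e=r_e(t)$ if $e$ is held on the upper side, and $\rho_e=-r_e(t)$ if it is held on the lower side. Comparison with the marginal costs gives:

(6) If $\rho_e$ is a positive integer, then $e$ has rest position $K\min(\rho_e,2)$. If $\rho_e<0$, then $e$ is driven, with exit $0$.

In either case, at most one arc in the links of $e$ is eligible.

**B)** We keep the stages and the numbers $y$ of 3.C. The held arcs are now those outside $F_h$ in the active copy, and those outside $T_{\lfloor y\rfloor}$ in each passive copy. Each is held on the side prescribed by $x^y$. The non-held arcs and the return arc form a spanning tree, so a state determines a flow.

A state is *prepared* if, in the active copy, each arc $e$ outside $T_{h-1}$ has position $K\min(|r_e(\pi^{h-1})|,2)$, and $e_h$ has position $1$.

**PROPOSITION 2.** *Every state is a nondegenerate feasible basis, and properties a)–d) of Proposition 1 hold.*

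*Proof.* The nominal flow is $x^y$ in each copy and $h+\nu/5$ on the return arc. By Lemma 1 and 2.B, each non-held arc is nominally at least $1/5$ from both of its bounds.

The actual flow on any non-held arc differs from the nominal one by at most $5(4k+1)\cdot2K\delta=1/50$. Hence every state is feasible and nondegenerate, and changing one position by one unit is a single pivot.

In a passive copy, the potential is $\pi^{\lfloor y\rfloor}$ up to a constant. Each $\rho_e$ is therefore a positive integer, which does not change while the copy is passive.

The five potential differences between source and sink add up to $V$. Thus that of the active copy is an integer $W\ge6N$. Up to a constant, the potential in this copy is
$$\pi^{h-1}+(W-h+1)\chi_h,\qquad\text{with } W-h+1>N .$$

A held arc with both ends in the same component of $F_h$ has $\rho_e\ge1$. Now consider a held arc joining the two components, and recall that $|r_e(\pi^{h-1})|\le N$. If adding $\chi_h$ decreases its $\rho_e$, it is driven. Otherwise it has rest position $2K$. Together with (6), this proves a) and b).

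Evaluate $\rho_e$ at $\pi^{h-1}$ and at $\pi^h=\pi^{h-1}+\chi_h$. For $e_h$ the two values are $0$ and $1$, so it is not driven. For $f_h$ they are $1$ and $0$, and we take it as the leader. For any other driven arc, the second value is at least $1$ by Lemma 1, so the first is at least $2$. This proves c).

The last pivot on the leader increases the flow along the return arc and the five tree paths. After an increase of $1/5$, the nominal flow is that of the next stage. Exactly one new arc has then reached a bound: $e_h$ in copy $\nu+1$, or $e_{h+1}$ in copy $0$ when $\nu=4$.

Every other arc approaching a bound starts at nominal distance at least $2/5$ from it. The errors are at most $1/50+\delta$, so the new arc blocks first. It becomes held in position $1$. This proves d). ∎

*Proof of Theorem 3.* Apply §4, with Proposition 2 in place of Proposition 1. For (C), list first the arcs of the links with $p$ odd, and then the remaining arcs. The links consisting of a single arc correspond to the even position $2K$. ∎

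**CONCLUDING REMARK.** The algorithm of [1] can be very slow even when no degeneracy, and hence no circling, is met. Neither a random choice of the pair nor a cyclic scan protects it. Our examples use a starting vertex chosen for the purpose, and numerical data of magnitude exponential in $k$. For rule (R), we do not know where the true worst case lies between $2^{\Omega(\sqrt n)}$ and the upper bound $4^n$ on the number of vertices.

## REFERENCES

[1] The source paper, on semitensions, $(A,B)$-minimax points and an algorithm for the potential problem. Universidad Nacional del Sur, Bahía Blanca; communicated to the Unión Matemática Argentina in 1971, received December 1972.

[2] D. Avis and O. Friedmann, *An exponential lower bound for Cunningham's rule*, Math. Programming 161 (2017).

[3] R. K. Ahuja, T. L. Magnanti and J. B. Orlin, *Network Flows*, Prentice Hall, 1993.

[4] W. H. Cunningham, *Theoretical properties of the network simplex method*, Math. Oper. Res. 4 (1979), 196–208.

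[5] Y. Disser and M. Skutella, *The simplex algorithm is NP-mighty*, Proc. SODA 2015.

[6] O. Friedmann, T. D. Hansen and U. Zwick, *Subexponential lower bounds for randomized pivoting rules for the simplex algorithm*, Proc. STOC 2011.

[7] O. Friedmann, T. D. Hansen and U. Zwick, *Random-Facet and Random-Bland require subexponential time even for shortest paths*, arXiv preprint, 2014.

[8] T. D. Hansen and U. Zwick, *Random-Edge is slower than Random-Facet on abstract cubes*, Proc. ICALP 2016.

[9] M. Joswig and K. Kulas, *Tropical and ordinary convexity combined*, Adv. Geom. 10 (2010); arXiv:0801.4835.

[10] J. Matoušek and T. Szabó, *Random Edge can be exponential on abstract cubes*, Adv. Math. 204 (2006).

[11] J. B. Orlin, *A polynomial time primal network simplex algorithm for minimum cost flows*, Math. Programming 78 (1997).

[12] J. B. Orlin, S. A. Plotkin and É. Tardos, *Polynomial dual network simplex algorithms*, Math. Programming 60 (1993).

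[13] N. Zadeh, *A bad network problem for the simplex method and other minimum cost flow algorithms*, Math. Programming 5 (1973).
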